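# Finite-time stabilization of ladder quantum systems: a counterexample and a short proof for a corrected controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Kuang and Dong (arXiv:2505.12303) state that a fractional-power Lyapunov feedback steers every state of a ladder $n$-level quantum system to the last eigenstate in finite time. We show that this theorem is false. For every $n\ge2$ and all energies, positive gains and exponents in $(0,1)$, one differential inequality gives an open set of initial states, accumulating at the target, from which no solution reaches it. We then give an elementary proof of the intended conclusion for a corrected controller, assuming that adjacent energies are distinct. This controller acts on one normalized pair of levels at a time and caps the original feedback so that the relative phase cannot stall. It keeps the same maximal amplitudes and Lyapunov function, and reaches the target within an explicit time independent of the initial state. The feedback is discontinuous in the state, but each initial state has a unique solution with right-continuous control signals, and these signals have at most $n-2$ jumps in total.

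## 1 Introduction

Preparing an eigenstate is a basic task of quantum control. Lyapunov methods give explicit fields for this task, which are computed from a model and then applied in open loop. Their convergence is usually asymptotic. In classical systems, non-Lipschitz feedback can give exact arrival in finite time [3], and it is natural to seek the same effect in quantum systems.

Kuang et al. [2] proposed a fractional-power feedback for a two-level system. Su et al. [1] extended it to ladder systems of any dimension. Their main result, [1, Theorem 3], asserts global finite-time stability, and its proof draws on Filippov solutions, LaSalle's principle, a Barbalat-type lemma and homogeneity.

**That theorem is false as stated, so it has no proof, simpler or otherwise.** Near the target, the last two levels behave like an oscillator with sublinear friction. Díaz and Liñán [4] showed that such an oscillator stops in finite time along two special curves, while many other solutions decay only algebraically. Amann and Díaz [5] and Vázquez [6] studied these fast orbits further. Their work suggested our counterexample, although our proof does not use their results.

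The repair also has precedents. Wang et al. [7] examined the convergence of bang–bang Lyapunov control for a qubit. Kuang et al. [8] gave a condition under which that control chatters and stalls, and proposed varying its strength. This is the closest idea we know to the cap used below. Exact two-level transfer by one bounded field is well understood; see Boscain and Mason [9]. Moving population through a ladder one transition at a time is standard; see Schirmer et al. [10]. Our exponent $2-\alpha$ comes from the scaling used in finite-time control of the double integrator [11].

This paper contains three results. First, we disprove [1, Theorem 3] for all parameter values (Theorem 2). Second, for ladders with distinct adjacent energies, we construct a capped, sequential version of the controller and prove that it has a unique solution with right-continuous controls (Theorem 1). Third, under the same assumption, we prove its global finite-time stability with a uniform time bound (Theorem 3). The convergence proof rests on two facts: the relative phase keeps rotating, and all but at most one of its half-turns make a fixed amount of progress. The only outside tools needed for the three theorems are the Peano, Picard–Lindelöf and contraction theorems.

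## 2 System Model and Control Problem

We use the model of [1]. The state is a unit vector $|\psi\rangle=[z_1,\dots,z_n]^T\in\mathbb C^n$, $n\ge2$, with

$$
i|\dot\psi\rangle=\Big(H_0+\sum_{j=1}^{n-1}u_jH_j\Big)|\psi\rangle. \tag{1}
$$

Here $H_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and the controls $u_j$ are real. The only nonzero entries of $H_j$ are $-i$ at $(j,j+1)$ and $i$ at $(j+1,j)$. In components,

$$
\dot z_j=-i\lambda_jz_j+u_{j-1}z_{j-1}-u_jz_{j+1}, \tag{2}
$$

where terms with an index out of range are zero. Write

$$
z_j=r_je^{i\phi_j},\qquad \varphi_j=\phi_{j+1}-\phi_j,\qquad \omega_j=\lambda_{j+1}-\lambda_j .
$$

The target is $|\psi_f\rangle=[0,\dots,0,1]^T$, up to a global phase.

A *solution* under a feedback is a locally absolutely continuous curve that satisfies (2) almost everywhere. We call it *regular* if its control signals $u_j(t)$ are right-continuous. The closed loop is *globally finite-time stable* if the target is Lyapunov stable and every solution reaches it in finite time and stays there.

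For the positive results we assume

$$
\omega_j\ne0,\qquad j=1,\dots,n-1. \tag{A}
$$

This follows from the non-degeneracy assumed in [1, Theorem 1]. Some such condition is necessary: if $n=2$ and $\omega_1=0$, then $\operatorname{Im}(\bar z_1z_2)$ is conserved under every control.

## 3 Finite-Time Controller Design

Let $V_0=0$ and $V_j=r_1^2+\dots+r_j^2$. The Lyapunov function of [1] is $V=V_{n-1}=1-|\langle\psi_f|\psi\rangle|^2$. By (2),

$$
\dot V_j=-2u_jr_jr_{j+1}\cos\varphi_j. \tag{3}
$$

Fix gains $k_j>0$ and exponents $\alpha_j\in(0,1)$. The *original controller* of [1] is

$$
u_j=k_j\operatorname{sign}(r_j\cos\varphi_j)\,|r_j\cos\varphi_j|^{\alpha_j}, \tag{4}
$$

with the convention $\phi_j=0$ when $r_j=0$.

For the corrected controller we instead set $\varphi_j=0$ when $r_jr_{j+1}=0$. Define $\rho_j=(r_j^2+r_{j+1}^2)^{1/2}$ and the cap

$$
b_j=\frac{|\omega_j|}{2-\alpha_j}\cdot\frac{\min\{r_j,r_{j+1}\}}{\max\{r_j,r_{j+1}\}\,|\sin\varphi_j|},
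$$

with $b_j=\infty$ when $\sin\varphi_j=0$. The *corrected controller* is

$$
u_j=\begin{cases}
\operatorname{sign}(\cos\varphi_j)\min\Big\{k_j\Big|\dfrac{r_j}{\rho_j}\cos\varphi_j\Big|^{\alpha_j},\ b_j\Big\}, & V_{j-1}=0<V_j,\\[2mm]
0, & \text{otherwise}.
\end{cases} \tag{5}
$$

Thus only the transition out of the lowest occupied level is driven. Both controllers satisfy $|u_j|\le k_j$, and by (3) both make every $V_j$ nonincreasing.

Assume (A) and consider any solution under (5). The times at which $V_{j-1}=0<V_j$ form an interval, possibly empty, which we call *stage $j$*. The stages occur in increasing order. During stage $j$ only $u_j$ acts, so $\rho_j$ is constant. Within a stage we drop the index $j$ from $u,k,\alpha,\omega,\varphi,b$ and put

$$
p=\frac{r_j}{\rho_j},\qquad q=\frac{r_{j+1}}{\rho_j},\qquad m=\min\{p,q\},\qquad X+iY=pq\,e^{i\varphi}.
$$

Then $p^2+q^2=1$, and (2) gives

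$$
\frac{d}{dt}p^2=-2uX,\qquad \dot X=\omega Y+u(p^2-q^2),\qquad \dot Y=-\omega X. \tag{6}
$$

The controller satisfies $uX\ge0$ and

$$
|u|=\min\{k|p\cos\varphi|^\alpha,\ b\},\qquad b=\frac{|\omega|\,m^2}{(2-\alpha)|Y|}, \tag{7}
$$

with $b=\infty$ when $Y=0$.

The amplitude $q$ is nondecreasing. It cannot vanish on an interval, because there we would have $\dot z_{j+1}=kz_j\neq0$. Hence $m>0$ throughout the stage, except possibly at its first instant. Where $m>0$, the control is continuous in $(p,\varphi)$, so the solution is $C^1$. There, (6) and (7) give

$$
|\dot\varphi+\omega|=|uY|\,\big|q^{-2}-p^{-2}\big|\le\frac{|uY|}{m^2}\le\frac{|\omega|}{2-\alpha}.
$$

Consequently the phase, followed continuously in $\mathbb R$, is strictly monotone, with

$$
|\dot\varphi|\ge\nu:=\frac{1-\alpha}{2-\alpha}\,|\omega|. \tag{8}
$$

**Theorem 1.** *Under (A), the system (1) with the controller (5) has exactly one regular solution on $[0,\infty)$ for each initial state. Each signal $u_j(t)$ is continuous except possibly at the start of stage $j$. In particular, there are at most $n-2$ jumps at positive times.*

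**Proof.** At the target, $V$ stays zero and all controls vanish. The velocity is bounded, so a solution on a bounded interval has a limit at its endpoint and can be restarted there. It therefore suffices to prove local forward existence and uniqueness within a stage, starting at $t=0$.

**Case 1: $q(0)>0$.** The stage dynamics are continuous near the initial state, so Peano's theorem gives a solution. For uniqueness we use transversality, as in [2]. By (8), $\varphi$ can serve as the independent variable, and $p$ solves the scalar equation $dp/d\varphi=\dot p/\dot\varphi$.

Its right side is continuous, and it is locally Lipschitz in $p$, uniformly in $\varphi$. To see this, write $b=g(p)/|\sin\varphi|$, where $g$ is positive and locally Lipschitz on $(0,1)$. On a compact interval where $g\ge g_0>0$, we may replace $|\sin\varphi|$ by $\max\{|\sin\varphi|,g_0/k\}$ without changing $u$. Thus $u$ is Lipschitz in $p$ there, and the denominator $\dot\varphi$ is bounded away from zero.

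The Picard–Lindelöf theorem determines $p(\varphi)$, and a quadrature determines $t(\varphi)$. This fixes $u(t)$, and the linear equation (2) then fixes the state.

**Case 2: $q(0)=0$.** Here $u(0)=k$. Let $\mathcal C$ be the set of continuous maps $v:[0,\tau]\to[k/2,k]$, with the supremum metric. Applying $v$ in place of $u$ gives

$$
X(t)+iY(t)=\int_0^t e^{-i\omega(t-s)}v(s)\big(p(s)^2-q(s)^2\big)\,ds.
$$

For small $\tau$, uniformly on $\mathcal C$, we have $p=1+O(t)$, $X\ge kt/4$ and $Y=O(t^2)$. By variation of constants and the formula above, $p(t)$, $X(t)$ and $Y(t)$ are Lipschitz in $v$ with constants $O(t)$, $O(t)$ and $O(t^2)$. Hence $Y/X$ is $O(t)$ and has Lipschitz constant $O(t)$. For every sufficiently small $\tau$, the map

$$
\Phi(v)=kp^\alpha\big(1+Y^2/X^2\big)^{-\alpha/2},\qquad \Phi(v)(0)=k,
$$

is therefore a contraction of $\mathcal C$. Note that $\Phi(v)=k|p\cos\varphi|^\alpha$.

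If $v(0)=k$, then $m\sim kt$ and $|Y|\sim|\omega|kt^2/2$ as $t\downarrow0$. Thus $b\to2k/(2-\alpha)>k$, and the cap is initially inactive. The fixed point of $\Phi$ therefore gives a regular solution on an initial interval. Conversely, the control of any regular solution is continuous near $0$ and starts at $k$. On a short interval it belongs to $\mathcal C$ and is uncapped, so it is that fixed point.

Finally, $u_j$ is continuous during its stage and zero outside it. It tends to zero when the stage ends, since $|u|\le kp^\alpha$. The first nonempty stage starts at $t=0$, which gives the count of jumps. ∎

**Remark 1.** No continuous time-invariant feedback with forward-unique solutions can make the target globally asymptotically stable. This is the standard topological obstruction [12]. Stability and compactness would make the convergence uniform, so for large $t$ the time-$t$ map of the unit sphere would not be onto. But this map is homotopic to the identity and has degree one.

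The law (4) is itself discontinuous where $r_{j+1}=0<r_j$. For $n=2$, both (4) and (5) are continuous except where $r_2=0$. For $n\ge3$, the law (5) also switches on the exact conditions $V_{j-1}=0$. It is meant for computing fields from the model, and we claim neither robustness nor convergence of its Filippov regularization.

## 4 Finite-Time Stability Analysis

### 4.1 Failure of the Original Controller

In this subsection $u,k,\alpha,\omega$ carry the index $n-1$. Put

$$
x=r_{n-1}\cos\varphi_{n-1},\qquad L=|\omega|+k+k_{n-2},
$$

where $k_0=0$.

**Theorem 2.** *Let $n\ge2$, and let the energies, the gains $k_j>0$ and the exponents $\alpha_j\in(0,1)$ be arbitrary. For $M>1$ set*

$$
\varepsilon_M=\min\bigg\{\frac12,\ \Big(\frac{(M-1)k}{LM(M+1)}\Big)^{2/(1-\alpha)}\bigg\}.
$$

*Under the controller (4), every solution with $Mx(0)^2<V(0)<\varepsilon_M$ satisfies*

$$
V(t)\ge\big(V(0)-Mx(0)^2\big)e^{-Lt}>0\qquad\text{for all }t\ge0. \tag{9}
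$$

*The same holds for Filippov solutions. In particular, the closed loop is not finite-time stable, even locally.*

**Proof.** Where $r_n>0$, the control $u=k\operatorname{sign}(x)|x|^\alpha$ is continuous in the state. Of the other controls we use only the bound $|u_{n-2}|\le k_{n-2}$, so the argument also covers Filippov solutions.

By (3), $\dot V=-2kr_n|x|^{1+\alpha}\le0$. Hence $V<\varepsilon_M$ and $r_n\ge1/\sqrt2\ge r_{n-1}$ at all times. Let $w=z_{n-1}e^{-i\phi_n}=x+iy$. From (2), $\dot\phi_n=-\lambda_n+uy/r_n$, and so

$$
\dot w=-ur_n+i\Big(\omega-\frac{uy}{r_n}\Big)w+u_{n-2}z_{n-2}e^{-i\phi_n}. \tag{10}
$$

Taking real parts gives $\dot x=-ur_n+R$ with $|R|\le L\sqrt V$. For $Q=V-Mx^2$ we obtain, almost everywhere,

$$
\begin{aligned}
\dot Q&=2(M-1)kr_n|x|^{1+\alpha}-2MxR\\
&\ge(M-1)k|x|^{1+\alpha}-L(V+M^2x^2)\\
&=-LQ+|x|^{1+\alpha}\big[(M-1)k-LM(M+1)|x|^{1-\alpha}\big].
\end{aligned}
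$$

The bracket is nonnegative because $x^2\le V<\varepsilon_M$. Thus $e^{Lt}Q$ is nondecreasing, and $V\ge Q$ gives (9).

The set $\{Mx^2<V<\varepsilon_M\}$ is open. It contains the states

$$
[0,\dots,0,\ i\epsilon,\ \sqrt{1-\epsilon^2}\,]^T,\qquad 0<\epsilon<\sqrt{\varepsilon_M}, \tag{11}
$$

which tend to the target as $\epsilon\to0$. Solutions from these states exist. Keep $z_1=\dots=z_{n-2}=0$ and apply Peano's theorem to the last two equations, which are continuous where $r_n>0$. Since $r_n$ is nondecreasing, this gives a $C^1$ solution for all $t\ge0$. ∎

**Remark 2.** The proof in [1] arrives at an inequality $\dot V\le-KG(t)V^{(1+\alpha)/2}$, with $G=|\cos\varphi_{n-1}|^{1+\alpha}$. It then applies a criterion that requires a positive constant in place of $G$. This step fails. For $n=2$, the solutions in Theorem 2 satisfy $\frac{d}{dt}r_1^{1-\alpha}=-(1-\alpha)kr_2G$ for all time, so $\int_0^\infty G\,dt<\infty$. The case $n=2$ also disproves the two-level statement [2, Theorem 7]. The Lyapunov criterion [2, Theorem 4] is not affected.

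The link with [4–6] is visible in (10). With $z_{n-2}=0$, its leading terms are $\dot x=-\omega y-k\operatorname{sign}(x)|x|^\alpha$ and $\dot y=\omega x$, which describe an oscillator with sublinear friction.

### 4.2 Finite-Time Stability of the Corrected Controller

We return to (A), the controller (5) and the stage notation of Section 3. A *passage* is a closed time interval within a stage on which $m>0$ and $\varphi$ traverses $[\ell\pi-\pi/4,\ \ell\pi+\pi/4]$ for some integer $\ell$.

**Lemma 1.** *If $p\le q$ throughout a passage, or $p\ge q$ throughout it, then $m^{1-\alpha}$ changes during the passage by at least*

$$
\delta=\frac{(1-\alpha)k}{2\sqrt2\,|\omega|}.
$$

**Proof.** During the passage $X\ne0$. By (6), $Y$ is strictly monotone, and it vanishes at the time $t_*$ when $\varphi=\ell\pi$. If $p\le q$ throughout, take the part of the passage before $t_*$. Otherwise take the part after $t_*$.

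On this part use $\eta=|Y|\in[0,\eta_1]$ as the independent variable. In either case (6) gives $d(m^2)/d\eta=2|u|/|\omega|$. Since $p\ge m$ and $|\cos\varphi|\ge1/\sqrt2$, it follows from (7) that $h=m^{2-\alpha}$ satisfies

$$
\frac{dh}{d\eta}=\frac{(2-\alpha)|u|}{|\omega|\,m^\alpha}\ge\min\Big\{A,\frac h\eta\Big\},\qquad A=\frac{(2-\alpha)k}{\sqrt2\,|\omega|}. \tag{12}
$$

Because $h(0)>0$, the ratio $h/\eta$ exceeds $A$ for small $\eta$. By (12), it is nondecreasing on any interval where it is below $A$, so it never falls below $A$. Therefore $dh/d\eta\ge A$ throughout.

Let $m_0\le m_1$ be the values of $m$ at $\eta=0$ and $\eta=\eta_1$. At the latter point, $\eta_1=pq/\sqrt2\ge m_1/2$. Hence

$$
m_1^{1-\alpha}-m_0^{1-\alpha}
=\frac{1-\alpha}{2-\alpha}\int_0^{\eta_1}\frac1m\frac{dh}{d\eta}\,d\eta
\ge\frac{1-\alpha}{2-\alpha}\cdot\frac{A\eta_1}{m_1}\ge\delta. \qquad ∎
$$

**Theorem 3.** *Let $n\ge2$, $k_j>0$ and $\alpha_j\in(0,1)$, and assume (A). Then the system (1) with the controller (5) is globally finite-time stable. Every solution, regular or not, is at the target for all $t\ge T$, where*

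$$
T=\sum_{\substack{1\le j\le n-1\\ V_j(0)>0}}\frac{(2-\alpha_j)\pi}{1-\alpha_j}\bigg(\frac{5}{2|\omega_j|}+\frac{4\sqrt2\,a_j^{1-\alpha_j}}{(1-\alpha_j)k_j}\bigg),
\qquad a_j=\sqrt{\frac{V_j(0)}{V_{j+1}(0)}}. \tag{13}
$$

*Since $a_j\le1$, the settling time is bounded independently of the initial state.*

**Proof.** Since $V$ is nonincreasing, the target is Lyapunov stable and invariant. It remains to bound the length of each stage. Stage $j$ is empty if $V_j(0)=0$. Otherwise it starts with $p=a_j$, because the earlier stages change neither $V_j$ nor $V_{j+1}$.

During the stage $p$ is nonincreasing and $q$ is nondecreasing. Thus $m$ is nondecreasing while $p\ge q$ and nonincreasing afterwards, and $m\le a_j$. The total variation of $m^{1-\alpha}$ is therefore at most $2a_j^{1-\alpha}$. Passages are disjoint, and $p-q$ takes both signs on at most one of them. By Lemma 1, the number $N$ of passages satisfies

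$$
N\le1+\frac{2a_j^{1-\alpha}}{\delta}.
$$

A phase interval of length $(N+\frac32)\pi$ contains at least $N+1$ of the intervals $[\ell\pi-\pi/4,\ell\pi+\pi/4]$. So by (8), every compact time interval in the interior of the stage has length at most

$$
\frac{\pi}{\nu}\Big(N+\frac32\Big)\le\frac\pi\nu\Big(\frac52+\frac{2a_j^{1-\alpha}}{\delta}\Big).
$$

This bounds the length of the stage and equals the $j$th term of (13). After the last stage, $V=0$. ∎

**Remark 3.** The time bound proposed in [1] tends to zero with $V(0)$, whereas (13) does not. No bound of the former kind can hold on a neighbourhood of the target for a controller with $|u_j|\le k_j$ and nonincreasing $V$. Indeed, (2) gives

$$
\Big|\frac{d}{dt}\operatorname{Im}(\bar z_{n-1}z_n)\Big|\le(|\omega_{n-1}|+k_{n-2})\sqrt V .
$$

Reaching the target from (11) therefore takes time at least $\sqrt{1-\epsilon^2}/(|\omega_{n-1}|+k_{n-2})$.

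## 5 A Three-Level Example

Consider the rubidium model of [1], with

$$
H_0=\operatorname{diag}(0,1,2),\qquad k_1=\tfrac32,\quad k_2=1,\quad \alpha_1=\tfrac13,\quad \alpha_2=\tfrac23 .
$$

The threshold in Theorem 2 is conservative, and a direct calculation gives a counterexample farther from the target. Start from $[0,\ i/10,\ \sqrt{99}/10]^T$ under (4). Then $z_1\equiv0$ and $V\le0.01$. For $X+iY=\bar z_2z_3$ we have

$$
\dot X=Y-(1-2V)u_2,\qquad \dot Y=-X,\qquad u_2X\ge|X|^{5/3},\qquad |X|\le0.1 .
$$

Since $4(0.1)^{1/3}<1.96$, the function $P=Y^2-X^2$ satisfies

$$
\dot P=-4XY+2(1-2V)u_2X\ge-2P-4X^2+1.96\,|X|^{5/3}\ge-2P .
$$

Hence $V(t)\ge P(t)\ge0.0099\,e^{-2t}$, and the target is never reached. The simulations in [1] start from two other states, about which we make no claim.

In the same model, $[i,0,0]^T$ is an equilibrium of (4), because $\lambda_1=0$ and both controls vanish there. So the global asymptotic stability asserted in [1, Theorem 2] also fails as stated. Unlike our Theorem 2, this observation depends on the convention for the phase of a zero amplitude.

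Under (5) with the same parameters, Theorem 3 shows that every initial state reaches the target by time

$$
\tfrac{5\pi}{2}\big(\tfrac52+4\sqrt2\big)+4\pi\big(\tfrac52+12\sqrt2\big)<309\ \text{a.u.}
$$

This is a worst-case bound, and we have not optimized its constants.

## 6 Conclusion

The fractional-power controller of [1] is not finite-time stabilizing for any positive gains and exponents in $(0,1)$. When adjacent energies are distinct, capping it and applying it to one normalized pair of levels at a time gives global finite-time stability with a uniform time bound. The proof needs only a lower bound on the phase speed and one scalar comparison. For $n\ge3$, we leave open whether the exact switching conditions can be replaced by a feedback that is continuous near the target.
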